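# Minimax Estimation of the Relative Predictive Coding Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the Relative Predictive Coding (RPC) objective of Tsai et al. (2021) can be estimated. For $n$ positive pairs, $m$ independent negative pairs and a $d$-parameter critic, their error bound is $O\big(\sqrt{(d+\log(1/\delta))/\min\{n,m\}}\big)$, with constants depending on the relative parameters $\alpha,\beta,\gamma$. We show that for well-specified critic classes of entropy $H$ and $\gamma\ge\beta$, the minimax error of estimators based on critic scores is, up to universal constants and in units of the range of the objective,

$$\min\Big\{1,\ \sqrt{\tfrac{\log(1/\delta)}{N}}+\tfrac HN\Big\},\qquad \frac1N=\frac1n+\frac{\gamma}{\beta m}.$$

The empirical RPC objective attains this rate without any bound on the density ratio. It still does so, up to one logarithm, when all negatives are recycled from the $n$ positives, and the logarithm disappears for randomly resampled negatives with $m\le n^2/\log(n/\delta)$. Lastly, we prove that no function of the $n$ raw pairs beats the rate with $m=n(n-1)$.

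## 1 Introduction

Contrastive objectives measure the dependence between two views by scoring related (positive) and unrelated (negative) pairs with a critic. Some objectives derived from mutual information have variance exponential in the quantity being estimated (Song & Ermon, 2020). Tsai et al. (2021) proposed RPC as a stable alternative. Their main theoretical result is the error bound quoted in the abstract, which they complement with a variance bound. Three questions remain.

The first concerns the size of the critic. Their bound grows like $\sqrt d$, although the objective is stationary at its optimum and fitting the critic should have only a second-order effect. The second concerns the relative parameters. Good representations are reported for small $\beta$, where their variance bound grows like $\beta^{-4}$. The third concerns the negatives. The analysis draws them independently, whereas implementations form them by mismatching the positives in a minibatch.

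This paper answers the three questions with an upper bound for the unmodified RPC estimator and a lower bound for all estimators. The upper bound uses the fact that the optimal critic has a small average along every row and column of the score matrix, and combines it with a transportation inequality. The lower bound comes from a general reduction: we construct distributions for which $n$ pairs carry no more information than $n$ positive and $n(n-1)$ independent negative scores.

## 2 Proposed Analysis

Section 2.1 rewrites RPC as a weighted square loss and describes the sampling schemes. Section 2.2 states the results, which Table 1 summarizes. All proofs are in the Appendix.

**Table 1:** Guarantees for a well-specified class, with $K=\gamma/\beta\ge1$, $\alpha\le K$ and $t=\log(1/\delta)$. Errors are in units of the scale $\kappa$ defined below. The factor $\Lambda=N\Delta$ lies between $1$ and $1+\log(n/\delta)$.

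| Result | Negatives | Error | Leading variance term |
|---|---|---|---|
| Tsai et al. (2021) | independent | $C_{\alpha,\beta,\gamma}\sqrt{(d+t)/\min\{n,m\}}$ | $1/n+K^2/m$ |
| Propositions 1–2 | independent | $\sqrt{t/N}+(H+t)/N$ | $1/n+K/m$ |
| Propositions 1–2 | recycled | $\sqrt{t/N}+\Lambda(H+t)/N$ | $1/n+K/m$ |
| Proposition 3 (lower bound) | either | $\min\{1,\sqrt{t/N}+H/N\}$ | |

**Notation.** The variables $X,Y$ take values in standard Borel spaces. We write $P=P_{XY}$ and $Q=P_XP_Y$, and assume that $r=dP/dQ$ exists. We abbreviate $\mathbb E_P[h]$ as $Ph$. The letters $c,C$ denote positive universal constants. For $\alpha,\beta,\gamma>0$, put

$$K=\frac\gamma\beta,\quad K_1=\min\{1,K\},\quad R=\frac1\beta+\frac\alpha\gamma,\quad \kappa=\frac{\beta R^2}2,\quad \bar J=\frac1{2\beta}+\frac{\alpha^2}{2\gamma},\quad \frac1N=\frac1n+\frac Km .$$

### 2.1 Preliminary

The RPC objective is $J=\sup_fJ(f)$, where

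$$J(f)=Pf-\alpha Qf-\tfrac\beta2Pf^2-\tfrac\gamma2Qf^2 .$$

Tsai et al. show that the supremum is attained at $f^*=(r-\alpha)/(\beta r+\gamma)\in[-\alpha/\gamma,1/\beta]$. We use this fact in a normalized form.

**Lemma 1 (Square-loss form).** *Let $g=(f+\alpha/\gamma)/R$ and $L(g)=P(1-g)^2+KQg^2$. Then $J(f)=\bar J-\kappa L(g)$. The minimizer of $L$ is $g^*=r/(r+K)$, and*

$$L(g^*+h)=L^*+Ph^2+KQh^2,\qquad L^*=P(1-g^*)\le K_1 .$$

We set $\sigma^2=L^*(1-L^*)$, so that $\sigma^2\le\min\{K_1,1/4\}$.

**Definition 1 (Empirical objective).** Let $(X_i,Y_i)_{i\le n}$ be i.i.d. from $P$, with $n\ge2$. The $m$ negatives follow one of three schemes.

- **Fresh.** They are i.i.d. from $Q$ and independent of the positives. Put $\omega=0$.
- **In-batch.** They are the pairs $(X_i,Y_j)$ for $(i,j)$ in a fixed set of off-diagonal index pairs, in which each index occurs $k$ times in each position. Thus $m=nk$. Put $\omega=K/m$.
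- **Resampled.** They are the pairs $(X_i,Y_j)$ for $m\le n(n-1)$ off-diagonal index pairs drawn uniformly with replacement. Put $\omega=K/(n(n-1))$.

Let $\hat J(f)$ be $J(f)$ with $P,Q$ replaced by the empirical laws $P_n,Q_m$ of the positives and negatives. The estimator is $\hat J=\sup_{f\in\mathcal F}\hat J(f)$.

The fresh scheme is the one analyzed by Tsai et al. Using all cross pairs within disjoint minibatches of size $k+1$ is an in-batch scheme.

**Assumption 1 (Critic class).** The critics in $\mathcal F$ take values in $[-\alpha/\gamma,1/\beta]$, and one of the following holds.

- **(a)** $|\mathcal F|\le M$ for an integer $M\ge2$. Put $H=\log(eM)$.
- **(b)** $\mathcal F=\{f_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[0,1]^d$ compact, and $\|f_\theta-f_{\theta'}\|_\infty\le\rho R\|\theta-\theta'\|_\infty$ for some $\rho\ge1$. Put $H=d\log(e+\rho N/d)$.

After rescaling $\Theta$, case (b) consists of the boundedness and smoothness assumptions of Tsai et al. They treat the approximation error $A=J-\max_{f\in\mathcal F}J(f)$ as negligible by universal approximation. We keep it explicit.

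### 2.2 Sharp Error Bounds

For $0<\delta\le1/2$, define

$$t=\log\frac1\delta,\qquad \Delta=\frac1N+\frac{\omega\log(n/\delta)}{\log(e+n\omega)},\qquad \mathcal E=\sigma\sqrt{\frac tN}+\Delta\,(H+t).$$

**Proposition 1 (Error of $\hat J$).** *Under Assumption 1 and any of the three schemes, with probability at least $1-\delta$,*

$$-C\big(\kappa\mathcal E+A/\delta\big)\ \le\ \hat J-J\ \le\ C\kappa\mathcal E .$$

*For fresh negatives, $A/\delta$ can be replaced by $A$.*

For fresh negatives, fixed $\alpha,\beta,\gamma,\rho$ and $d+t\le N$, we have $\mathcal E=O(\sqrt{(d+t)/N})$, which recovers the earlier bound. The new bound is stronger. At fixed confidence it stays of order $N^{-1/2}$ for all $H\le\sqrt N$.

**Proposition 2 (Variance of $\hat J$).** *Suppose also that $f^*\in\mathcal F$, and let $\Delta_0$ be the value of $\Delta$ at $\delta=1/2$. Then*

$$\operatorname{Var}[\hat J]\le\mathbb E(\hat J-J)^2\le C\kappa^2\big(\sigma^2/N+\Delta_0^2H^2\big).$$

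For the converse we consider two kinds of estimators, both possibly randomized.

- A **score-based** estimator sees the vector $(f(x,y))_{f\in\mathcal F}$ at every positive and at up to $m$ further pairs. It chooses these adaptively, each being a cross pair $(X_i,Y_j)$ or a fresh draw from $Q$. All the estimators in Definition 1 are score-based.
- An **unrestricted** estimator is any function of the $n$ positive pairs. For these we set $m=n(n-1)$ in the definition of $N$.

**Proposition 3 (Minimax lower bound).** *Fix $\alpha,\beta,\gamma,n,m$ and $\delta\le1/16$. Fix either $M$ as in Assumption 1(a) or, if $K\ge1$, a pair $d,\rho$ as in Assumption 1(b). There is a class $\mathcal F$ of that type, on finite sample spaces, with the following property. For every estimator $\tilde J$ of either kind, some $P$ with $f^*\in\mathcal F$ satisfies*

$$\Pr\Big(|\tilde J-J|\ge c\,\kappa\min\Big\{K_1,\ \sqrt{\tfrac{K_1t}{N}}+\tfrac HN\Big\}\Big)>\delta. \tag{1}$$

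To compare the two bounds, clip $\hat J$ to $[\bar J-\kappa K_1,\bar J]$, an interval that contains $J$. Since $\min\{K_1,t/N\}\le\sqrt{K_1t/N}$, Proposition 1 then matches (1) up to the factor $CN\Delta$.

Fresh negatives have $N\Delta=1$. Hence **(1) is the minimax rate of score-based estimation, up to universal constants, for all the parameters in Proposition 3.** In particular, the logarithm in $H=d\log(e+\rho N/d)$ is necessary.

For unrestricted estimators, using all cross pairs matches (1) up to a factor $C\log(n/\delta)$. It matches up to a universal constant if $K\le n/\log(n/\delta)$, and up to $C/a$ if $K\ge n(n/\delta)^a$ with $0<a\le1$.

## 3 Consequences

We now apply the bounds to three issues that Tsai et al. studied experimentally.

### 3.1 Stability

Suppose $K\ge\max\{1,\alpha\}$. The explicit variance bound in the appendix of Tsai et al. then has order $\kappa^2(1/n+K^2/m)$. For a well-specified class with $H\log n\le\sqrt N$, Proposition 2 gives order $\kappa^2(1/n+K/m)$. This holds at finite sample sizes and includes the effect of optimizing the critic. Their CIFAR setting has $K=200$, which is the factor gained in the second term, up to constants. By Proposition 3, the worst-case mean squared error cannot have smaller order.

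### 3.2 Minibatch Size Sensitivity

With minibatches of size $k+1$, the effective sample size is $N=n/(1+K/k)$. It grows linearly with the batch size until $k\approx\gamma/\beta$ and then saturates. The threshold does not depend on the mutual information.

In-batch negatives have $N\Delta\le C$ once $k\ge K\log(n/\delta)$. Resampled negatives have $N\Delta\le C$ for every $K$ as long as $m\le n^2/\log(n/\delta)$. In these ranges, recycling costs only a constant factor. In general, the logarithm reflects the actual behavior of $\hat J$.

**Proposition 4 (The logarithm cannot be dropped for $\hat J$).** *Use all cross pairs and let $K=n-1$. There are distributions and finite classes containing $f^*$, with $H\asymp n^{2/3}\log n$, such that with probability tending to one,*

$$\hat J-J\ \ge\ c\,\kappa\,\frac HN\cdot\frac{\log n}{(\log\log n)^2}.$$

### 3.3 Effect of Relative Parameters

For a fixed class of normalized critics $g$, the parameter $\alpha$ affects the error only through the scale $\kappa$, and the statistical difficulty depends only on $K$. When $K\ge1$, score-based estimation to accuracy $\kappa\epsilon$, for small $\epsilon$, requires $N\gtrsim t/\epsilon^2+H/\epsilon$, and this suffices. Decreasing $\beta$ therefore calls for proportionally more negative scores.

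## 4 Related Work

The first group of related results concerns divergence estimation from two independent samples. Nguyen et al. (2010) analyze variational estimators through empirical processes. Sreekumar & Goldfeld (2022) prove optimal $n^{-1/2}$ rates for neural estimators on fixed smoothness classes. Yamada et al. (2013) introduced the relative density ratio underlying RPC, and observed that the leading asymptotic variance does not depend on model complexity. Lee & Shin (2022) bound the variance of skew Kullback–Leibler estimators, with a term inverse quadratic in the skew. Bach (2026) obtains rates for kernel and neural estimators built from weighted $\chi^2$ divergences, assuming a density ratio bounded above and below. Our bounds resolve the joint dependence on skew, class size, confidence and both sample sizes.

The second group concerns dependent negatives. Li et al. (2026) give generalization bounds with square-root rates for self-supervised contrastive losses. Concentration for complete and incomplete U-statistics is developed by Giné et al. (2000), Maurer (2022) and Ke (2026). For $K\ge1$, applying Ke's general inequality to the kernel $K(g^*)^2$ gives deviations $\sqrt{Kt/n}+Kt/n$, which do not improve with $k$.

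Several ingredients of the proofs are known. Absorbing a linear term into a quadratic one is the offset method (Liang et al., 2015). With fresh negatives, our upper bound is an application of that method; see also Aghbalou et al. (2023) on class-weighted risks. Lemma 2 is a form of Marton's (1996) inequality (Boucheron et al., 2013, Chapter 8). Conditioning on the data to handle resampling follows Clémençon et al. (2016), and the $\chi^2$ testing argument is standard (Tsybakov, 2009). Hiding everything except inner products by a random change of basis is a device from cryptography (Kilian, 1988; Okamoto & Takashima, 2009). We are not aware of an earlier use of it for lower bounds in dependence estimation.

## 5 Conclusion

The error of RPC estimation is governed by the effective sample size $N\asymp\min\{n,m\beta/\gamma\}$, and the critic class enters only through $H/N$. The lower bound is a worst case over classes, so particular architectures may do better. For unrestricted estimators at fixed confidence, a gap of at most one logarithm remains when $n/\log n\ll K\le n^{1+o(1)}$. Proposition 4 shows that $\hat J$ itself cannot close this gap, and we do not know whether another estimator can.

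## A Appendix

### A.1 Proof of Lemma 1

Completing squares gives

$$f-\tfrac\beta2f^2=\tfrac1{2\beta}-\kappa(1-g)^2,\qquad -\alpha f-\tfrac\gamma2f^2=\tfrac{\alpha^2}{2\gamma}-\kappa Kg^2 .$$

This proves the first claim. It also gives $\hat J(f)=\bar J-\kappa\hat L(g)$, where $\hat L(g)=P_n(1-g)^2+KQ_mg^2$.

The function $g^*$ satisfies

$$Kg^*=(1-g^*)\,r. \tag{2}$$

So the linear term $-2P[(1-g^*)h]+2KQ[g^*h]$ of $L(g^*+h)$ vanishes. Moreover, $L^*=P(1-g^*)^2+P[g^*(1-g^*)]=P(1-g^*)$, and $L^*\le\min\{L(0),L(1)\}=K_1$. ∎

We will also use the following consequence of (2) and Jensen's inequality:

$$KQ(g^*)^2=P[g^*(1-g^*)]\le\sigma^2. \tag{3}$$

### A.2 A Concentration Inequality

Let $\xi=(\xi_i)$ have finitely many independent coordinates. An *array* $a=(a_z)$ is a finite family of bounded nonnegative random variables, each depending only on a specified set of coordinates. Write $z\ni i$ when $i$ belongs to the set specified for $a_z$. Define

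$$F(a)=\sum_za_z,\qquad a(i)=\sum_{z\ni i}a_z,\qquad V(a)=\sum_ia(i)^2 .$$

We call $a(i)$ the *load* of coordinate $i$.

**Lemma 2 (after Marton).** *For $\lambda,u>0$, each of the following holds with probability at least $1-e^{-u}$:*

$$F-\mathbb EF\le\tfrac\lambda2V+\tfrac u\lambda, \tag{4}$$

$$\mathbb EF-F\le\tfrac\lambda2\mathbb EV+\tfrac u\lambda. \tag{5}$$

*Proof.* Let $\mu=\bigotimes_i\mu_i$ be the law of the coordinates. Let $\nu\ll\mu$ have conditional densities $\phi_i(\cdot\mid\xi_{<i})$ with respect to $\mu_i$. Couple $\xi\sim\nu$ and $\xi'\sim\mu$ one coordinate at a time, using the maximal coupling of $\phi_i\mu_i$ and $\mu_i$. Then

$$p_i:=\Pr(\xi_i\ne\xi_i'\mid\xi)=\big(1-1/\phi_i(\xi_i)\big)_+,\qquad p_i':=\Pr(\xi_i\ne\xi_i'\mid\xi',\xi_{<i})=\big(1-\phi_i(\xi_i')\big)_+ .$$

Taylor's theorem gives $(\phi-1)^2/\max\{1,\phi\}\le2(\phi\log\phi-\phi+1)$. By the chain rule for relative entropy,

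$$\mathbb E\sum_i\big(p_i^2+p_i'^2\big)\le2\,\mathrm{KL}(\nu\|\mu).$$

Since the array is nonnegative, $F(\xi)-F(\xi')\le\sum_ia(i;\xi)\mathbf 1\{\xi_i\ne\xi_i'\}$. The same holds with $\xi$ and $\xi'$ exchanged. Take expectations and use $xp\le\lambda x^2/2+p^2/(2\lambda)$ to get

$$\mathbb E_\nu F-\mathbb E_\mu F\le\tfrac\lambda2\mathbb E_\nu V+\tfrac1\lambda\mathrm{KL}(\nu\|\mu),\qquad \mathbb E_\mu F-\mathbb E_\nu F\le\tfrac\lambda2\mathbb E_\mu V+\tfrac1\lambda\mathrm{KL}(\nu\|\mu).$$

The formula $\log\mathbb E_\mu e^W=\sup_\nu\{\mathbb E_\nu W-\mathrm{KL}(\nu\|\mu)\}$ now shows that $\mathbb Ee^W\le1$ for both $W=\lambda(F-\mathbb EF-\lambda V/2)$ and $W=\lambda(\mathbb EF-F-\lambda\mathbb EV/2)$. Markov's inequality finishes the proof. ∎

We also use Bernstein's inequality. The mean of $m$ i.i.d. variables, bounded by $2$ in absolute value and with variance at most $s^2$, exceeds its expectation by more than $\sqrt{2s^2u/m}+Cu/m$ with probability at most $e^{-u}$.

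### A.3 Proof of Proposition 1

Index the $n+m$ scored pairs by $z$, and write $h_z$ for the value of a function $h$ at pair $z$. Put

$$(w_z,\varepsilon_z)=\begin{cases}(1/n,\ g^*_z-1)&\text{for a positive},\\ (K/m,\ g^*_z)&\text{for a negative}.\end{cases}$$

Then

$$\hat L(g^*+h)=\hat L(g^*)+2T(h)+S(h),\qquad T(h)=\sum_zw_z\varepsilon_zh_z,\quad S(h)=\sum_zw_zh_z^2, \tag{6}$$

and $\mathbb ET(h)=0$ by (2).

Parts I and II treat the fresh and in-batch schemes. There the independent coordinates are the positives and any fresh negatives, and each pair $z$ depends on at most two of them. Part III treats resampling, and Part IV passes to the whole class.

**Part I – Loads.**

**Lemma 3.** *(i) For $|h|\le1$, the array $a_z=w_z|\varepsilon_zh_z|$ satisfies $\mathbb EV(a)\le\frac9NP[(1-g^*)h^2]$.*

*(ii) The event $\mathcal G=\{\max_i\sum_{z\ni i}w_z\varepsilon_z^2\le4\Delta\}$ has probability at least $1-\delta$.*

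*Proof.* (i) Put $B=P[(1-g^*)h^2]$ and $\psi=Kg^*|h|$. By (2),

$$Q\psi^2\le KB,\qquad \psi_1(x):=\int\psi(x,y)\,dP_Y(y)=\mathbb E_P\big[(1-g^*)|h|\ \big|\ X=x\big].$$

Hence $\mathbb E\psi_1(X)^2\le B$. In the fresh scheme, $\mathbb EV(a)\le B/n+KB/m$ directly.

In the in-batch scheme, $a(i)$ is the sum of a diagonal term, a row sum and a column sum. The expected squares of the diagonal terms add up to at most $B/n$. Given $X_i$, the $k$ terms in row $i$ are independent. So the expected squares of the row sums add up to at most

$$\frac n{m^2}\big(k\,Q\psi^2+k^2\,\mathbb E\psi_1^2\big)\le\frac BN .$$

Columns are symmetric. The inequality $(x_1+x_2+x_3)^2\le3\sum_j x_j^2$ gives (i).

(ii) In the fresh scheme every load is at most $1/N$. In the in-batch scheme, let $\Sigma$ be the sum of $(g^*_z)^2$ over the negatives in row $i$. By (2), $K(g^*)^2\le r/4$, and $\int r(x,y)\,dP_Y(y)=1$. Given $X_i$, the variable $\Sigma$ is therefore a sum of independent $[0,1]$-valued variables, with total mean at most $k/(4K)=1/(4n\omega)$.

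It follows that $\mathbb Ee^{s\Sigma}\le\exp(e^s/(4n\omega))$ for $s>0$. Choose $s=\log(e+n\omega)\ge1$. With probability at least $1-e^{-u}$,

$$\omega\Sigma\le\frac e{4n}+\frac\omega4+\frac{\omega u}s\le\frac1N+\frac{\omega u}s .$$

Take $u=\log(2n/\delta)\le2\log(n/\delta)$ and a union bound over the $2n$ rows and columns. Adding the diagonal term, which is at most $1/n$, gives (ii). ∎

**Part II – Estimation.**

**Lemma 4.** *Fix $u>0$ and $|h|\le1$. On $\mathcal G$, outside an event of probability at most $Ce^{-u}$,*

$$|\hat L(g^*)-L^*|\le C\big(\sigma\sqrt{u/N}+\Delta u\big), \tag{7}$$

$$|T(h)|\le\tfrac14S(h)+C\Delta u. \tag{8}$$

*The bound in (7) also holds separately for the deviations of $P_n(1-g^*)^2$ and $KQ_m(g^*)^2$.*

*Proof of (7).* We have $\operatorname{Var}_P[(1-g^*)^2]\le4\operatorname{Var}_P[g^*]\le4\sigma^2$, so Bernstein's inequality handles the positives.

For the negatives, take $a_z=w_z(g_z^*)^2$. Lemma 3(i) with $h=g^*$, together with (3), gives $\mathbb EV(a)\le9\sigma^2/N$. The lower tail follows from (5) after optimizing $\lambda$.

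For the upper tail we first control $V(a)$. Define a second array $b$, indexed by the triples $(i,z,z')$ with $z\ni i$ and $z'\ni i$, with entries $a_za_{z'}$. Then $F(b)=V(a)$. Each entry depends on at most three coordinates, so $\sum_jb(j)\le3V(a)$. On $\mathcal G$,

$$b(j)\le2\sum_{z\ni j}a_z\sum_{i:\,z\ni i}a(i)\le64\Delta^2,$$

and hence $V(b)\le192\Delta^2V(a)$. Applying (4) to $b$ with $\lambda=1/(192\Delta^2)$ gives

$$V(a)\le V_0:=18\sigma^2/N+384\Delta^2u .$$

Now apply (4) to $a$ with $\lambda=\sqrt{2u/V_0}$. This gives $F(a)-\mathbb EF(a)\le\sqrt{2V_0u}$, as required.

*Proof of (8).* Let $a^+_z$ and $a^-_z$ be the positive and negative parts of $w_z\varepsilon_zh_z$. Then $T(h)=F(a^+)-F(a^-)$, and the two sums have equal expectations. On $\mathcal G$, Cauchy–Schwarz gives

$$V(a^+)\le\sum_i\Big(\sum_{z\ni i}w_z\varepsilon_z^2\Big)\Big(\sum_{z\ni i}w_zh_z^2\Big)\le8\Delta S(h).$$

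Lemma 3(i) gives $\mathbb EV(a^-)\le9\Delta Ph^2$. Applying (4) to $a^+$ and (5) to $a^-$, we get

$$T(h)\le4\lambda\Delta S(h)+\tfrac92\lambda\Delta Ph^2+2u/\lambda .$$

Next apply (5), with parameter $n$, to the array $h_z^2/n$ on the positives. This gives $Ph^2\le2P_nh^2+2u/n\le2S(h)+2u/n$. Choosing $\lambda=1/(52\Delta)$ yields $T(h)\le S(h)/4+105\Delta u$. Repeat the argument for $-h$. ∎

**Part III – Resampled negatives.** Mark with $\circ$ the quantities of the in-batch scheme that uses all cross pairs, and let $U$ be the empirical law of those pairs. That scheme has the same $\omega$, with $N^\circ\ge N$ and $\Delta^\circ\le\Delta$. Take $\mathcal G=\mathcal G^\circ$. Given the positives, the resampled negatives are i.i.d. from $U$.

Lemma 4 and (3) give $KU(g^*)^2\le C(\sigma^2+\Delta u)$. Hence the conditional variance of $KQ_m(g^*)^2$ is at most $C(\sigma^2+\Delta u)/N$. Bernstein's inequality, combined with (7) for the scheme $\circ$, gives (7) for the resampled scheme.

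Now put $\zeta=g^*h-h^2/2$, so that $|\zeta|\le\frac32|h|$. Bernstein's inequality gives

$$K(Q_m-U)\zeta\le\tfrac14KUh^2+CKu/m\le\tfrac14S^\circ(h)+Cu/N .$$

Since $T-\frac12S=T^\circ-\frac12S^\circ+K(Q_m-U)\zeta$, inequality (8) for the scheme $\circ$ bounds $T-\frac12S$ by $C\Delta u$. The same holds for $-h$.

In all three schemes, then, on $\mathcal G$ and outside an event of probability at most $Ce^{-u}$, we have (7) and

$$2|T(h)|\le S(h)+C\Delta u. \tag{9}$$

**Part IV – Covering and approximation.** Regard $\mathcal F$ as a class of normalized critics $g$. We construct a set $\mathcal N$ of at most $e^H$ functions with values in $[0,1]$ such that

$$\inf_{\mathcal F}\hat L\ge\min_{\mathcal N}\hat L-4H/N .$$

In case (a), take $\mathcal N=\mathcal F$. In case (b), let $\eta=d/N$ and take a sup-norm $\eta$-net of $\mathcal F$ of size at most $\lceil\rho/\eta\rceil^d\le e^H$. Replace each net element $g_0$ by $(g_0-\eta)_+$. Every $g\in\mathcal F$ then has some $g'\in\mathcal N$ with $0\le g-g'\le2\eta$. Passing from $g$ to $g'$ does not increase the loss on the negatives, and it increases the loss on the positives by at most $4\eta\le4H/N$.

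Apply (7) with $u=t$. Apply (9) with $u=H+t$ to each $h=g'-g^*$, $g'\in\mathcal N$. By (6) and a union bound, with probability at least $1-C\delta$,

$$\inf_{\mathcal F}\hat L\ge L^*-C\mathcal E .$$

For the other direction, let $g^*+\bar h$ minimize $L$ over $\mathcal F$. By (6), (7) and (9), with probability at least $1-C\delta$,

$$\inf_{\mathcal F}\hat L\le\hat L(g^*+\bar h)\le L^*+2S(\bar h)+C\mathcal E .$$

Lemma 1 gives $\mathbb ES(\bar h)=A/\kappa$, so $S(\bar h)\le A/(\kappa\delta)$ with probability at least $1-\delta$. In the fresh scheme, $NS(\bar h)$ is a sum of independent $[0,1]$-valued variables. The Chernoff bound then gives $S(\bar h)\le2A/\kappa+t/N$ instead.

Finally, $\hat J-J=\kappa(L^*-\inf_{\mathcal F}\hat L)$. Replacing $\delta$ by $\delta/C$ changes the bounds only by constant factors. ∎

### A.4 Proof of Proposition 2

Here $A=0$. For $t\ge\log2$ we have $\Delta\le Ct\Delta_0$, and $H\ge1$. Thus $\mathcal E\le Ct^2(\sigma/\sqrt N+\Delta_0H)$, and Proposition 1 gives

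$$\Pr\Big(|\hat J-J|>C\kappa t^2\big(\sigma/\sqrt N+\Delta_0H\big)\Big)\le e^{-t}.$$

Integrating this tail proves the claim. ∎

### A.5 Proof of Proposition 3

We first embed two-sample problems into dependence estimation. We then choose a hard two-sample problem.

**Part I – Reduction to independent scores.**

**Lemma 5.** *Let $\mathcal A$ be a subset of a finite field $\mathbb F$. Consider finitely many pairs $(P_0,Q_0)$ of laws on $\mathcal A$, where each $Q_0$ has positive rational masses, and put $r_0=P_0/Q_0$. There is a dimension $D$, and for each pair there are laws $P_G$ on $\mathbb F^D\times\mathbb F^D$ indexed by $G\in\mathrm{GL}_D(\mathbb F)$, with the following properties.*

*(i) The label $\langle X,Y\rangle$ has law $P_0$ under $P_G$, and law $Q_0$ under the product of the marginals of $P_G$. The density ratio of $P_G$ is $r_0(\langle x,y\rangle)$.*

*(ii) Draw $G$ uniformly, then draw $n$ pairs from $P_G$, and put $\Gamma_{ij}=\langle X_i,Y_j\rangle$. There is an event $\Omega$ of probability at least $1/2$ such that, conditionally on $\Omega$:*

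- *the entries of $\Gamma$ are independent, with law $P_0$ on the diagonal and $Q_0$ off it;*
- *the law of the sample given $\Gamma$ does not depend on $(P_0,Q_0)$.*

*Proof.* Let $B$ be a common denominator of all the masses of all the $Q_0$, and let $\ell=2n^2$. For a given pair, choose $\Phi:\mathbb Z_B\to\mathcal A$ that maps the uniform law to $Q_0$.

Draw $(u,v)\in\mathbb Z_B^\ell\times[\ell]$ and $(l,b)\in[\ell]\times\mathbb Z_B$ with joint density $r_0(\Phi(u_l+b))$ relative to the uniform law. Averaging this density over $b$, or over $u_l$, gives $1$. So $(u,v)$ and $(l,b)$ are each uniform.

In $\mathbb F^D=\mathbb F^{[\ell]\times\mathbb Z_B}\oplus\mathbb F^\ell$, with standard basis vectors $\mathbf e$, set

$$x=\big((\Phi(u_{l'}+b'))_{l',b'},\ \mathbf e_v\big),\qquad y=(\mathbf e_{(l,b)},\ 0).$$

Let $P_G$ be the law of $(X,Y)=(Gx,G^{-\top}y)$. Then $\langle X,Y\rangle=\Phi(u_l+b)$. Here $X$ is a function of $(u,v)$, $Y$ is a function of $(l,b)$, and the density ratio of these underlying variables is a function of $(X,Y)$. This proves (i).

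Take $n$ independent copies of the underlying variables. Let $\Omega$ be the event that $v_1,\dots,v_n$ are distinct and $l_1,\dots,l_n$ are distinct. Its probability is at least $1-n^2/\ell=1/2$.

Condition on any such values of the $v_i$ and $l_i$. The variables $u_{i,l_j}$ with $i\ne j$ are independent and uniform, and they are independent of all the pairs $(u_{i,l_i},b_i)$. Since $\Gamma_{ij}=\Phi(u_{i,l_j}+b_j)$, the matrix $\Gamma$ has the stated law.

On $\Omega$, permute the coordinates within each of the two summands so that $y_j=(\mathbf e_j,0)$ and $x_i=(\xi_i,\mathbf e_i)$. The first $n$ entries of $\xi_i$ then form row $i$ of $\Gamma$. Let $\xi_i'$ be $\xi_i$ with these entries set to zero, and consider the invertible map

$$(\xi,\zeta)\mapsto\Big(\xi-\sum_{i\le n}\zeta_i\xi_i',\ \zeta\Big).$$

It preserves the first $n$ coordinates, so its inverse transpose fixes every $y_j$. It sends $x_i$ to $x_i^\Gamma=((\Gamma_{i1},\dots,\Gamma_{in},0,\dots,0),\mathbf e_i)$.

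Let $G_0$ be the permutation followed by this map. The observed sample is

$$X_i=(GG_0^{-1})\,x_i^\Gamma,\qquad Y_i=(GG_0^{-1})^{-\top}(\mathbf e_i,0).$$

Given the underlying variables, $GG_0^{-1}$ is uniform on $\mathrm{GL}_D(\mathbb F)$. So the sample can be generated from $\Gamma$ alone. ∎

The critics below depend only on the label. On $\Omega$, an estimator of either kind can therefore be simulated from $n$ draws from $P_0$ and $m$ draws from $Q_0$, all independent. For an unrestricted estimator, this is Lemma 5(ii). For a score-based estimator, each new query reveals at most one new independent label with law $Q_0$.

If the estimator has error probability at most $\delta$ under every $P_G$, the simulated estimator has error probability at most $2\delta$.

**Part II – A two-sample family.** Choose a rational $q\in[K_1/(4K),K_1/(2K)]$ and put $p=Kq$. Then $p,q\le1/2$ and $p\ge K_1/4$.

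Let $\mathcal A=\{\pm1\}^M\cup\{\bot\}$, identified with a subset of a finite field. The base laws $P_0$ and $Q_0$ spread masses $p$ and $q$ uniformly over the cube and put the rest on $\bot$.

For $j\le M$ and rational $\tau\in[0,1/2]$, *hypothesis $(j,\tau)$* multiplies one of the two laws by $1+\tau s_j$ at each point $s$ of the cube. We tilt $P_0$ if $n\le m/K$, and $Q_0$ otherwise. The expected number of draws from the tilted law that land in the cube is

$$n_0=p\min\{n,m/K\}\le K_1N .$$

By Lemma 1, $L^*=\sum_{\mathcal A}KP_0Q_0/(P_0+KQ_0)$. For either tilt, the cube contributes $p\,(1-2/(4-\tau^2))$, and the contribution of $\bot$ does not depend on the hypothesis. Hence

$$|J_\tau-J_{\tau'}|\ge\kappa p\,|\tau^2-\tau'^2|/8. \tag{10}$$

The normalized optimal critic is within $\tau/2$ of $1/2$ on the cube, and its value at $\bot$ does not depend on the hypothesis. We set it to $0$ at labels outside $\mathcal A$.

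We use the following testing criterion. Let $\Pi_0$ be the law of the $n+m$ labels under one hypothesis. Let $\Pi_1$ be a mixture of such laws that share a different value of $J$. Suppose an estimator errs by less than half the gap, with probability at least $1-2\delta$ under each hypothesis. Then some event $E$ has $\Pi_0(E)\le2\delta$ and $\Pi_1(E)\ge7/8$. Cauchy–Schwarz gives $49/64\le2\delta\,(1+\chi^2(\Pi_1\|\Pi_0))$. Since $\delta\le1/16$, this is impossible when

$$1+\chi^2(\Pi_1\|\Pi_0)\le\delta^{-1/2}=e^{t/2}. \tag{11}$$

**Part III – The confidence term.** Choose a rational $\tau\in[\tau_1/2,\tau_1]$, where $\tau_1=\frac14\min\{1,\sqrt{t/(K_1N)}\}$. Let $\Pi_0$ and $\Pi_1$ correspond to the hypotheses $(1,\frac14)$ and $(1,\frac14+\tau)$. The average of $(1+s_1/4)^{-1}$ over the cube is $16/15$, so

$$1+\chi^2\le\exp\big(\tfrac{16}{15}n_0\tau^2\big)\le e^{t/15}.$$

Thus (11) holds. By (10), the gap is at least $\kappa p\tau/16\ge c\kappa\min\{K_1,\sqrt{K_1t/N}\}$.

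The two optimal critics form a class of type (a). The segment joining them, parametrized by $\theta_1$, is a class of type (b).

**Part IV – The complexity term.** Choose a rational $\tau\in[\tau_2/2,\tau_2]$, where $\tau_2=\frac12\min\{1,\sqrt{H/(K_1N)}\}$. In case (a), use the given $M$. In case (b), where $K_1=1$, put $M=(\lfloor\rho/\tau\rfloor+1)^d$.

In both cases $\log M\ge H/4$. In case (a) this follows from $M\ge2$. In case (b), put $y=\rho N/d$. Since $\rho\ge1$,

$$(\rho/\tau)^2\ge4\max\{1,\ y/\log(e+y)\}\ge\sqrt{e+y}.$$

The last step is immediate if $e+y\le16$. Otherwise it follows from $y\ge(e+y)/2$ and $\log(e+y)\le\sqrt{e+y}$. Hence $\log M\ge d\log(\rho/\tau)\ge H/4$.

Let $\Pi_0$ correspond to the base laws, and let $\Pi_1$ be the uniform mixture of the hypotheses $(j,\tau)$ for $j\le M-1$. The coordinates of the cube are independent, so the likelihood ratios for distinct $j$ have inner product $1$ in $L^2(\Pi_0)$. Each has squared norm at most $e^{n_0\tau^2}\le e^{H/4}\le M$. Therefore

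$$\chi^2\le\frac{e^{n_0\tau^2}-1}{M-1}\le1,$$

and (11) holds. By (10), the gap is at least $\kappa p\tau^2/8\ge c\kappa\min\{K_1,H/N\}$.

The $M$ optimal critics form a class of type (a). For type (b), assign them to the $M$ points of the regular grid in $[0,1]^d$, whose spacing is at least $\tau/\rho$. Any two of the normalized critics differ by at most $\tau$, so the assignment is $\rho$-Lipschitz. For each $(x,y)$, extend it to $[0,1]^d$ with the same Lipschitz constant (McShane's extension) and clip to $[0,1]$.

Taking whichever of Parts III and IV gives the larger gap proves (1). ∎

### A.6 Proof of Proposition 4

Let $X=Y$ be uniform on $K=n-1$ symbols. Then $g^*=\frac12\mathbf 1\{x=y\}$, all weights $w_z$ equal $1/n$, and $N=n/2$. Put $b=\lceil n^{2/3}\rceil$, and use the normalized critics $g_E=\frac12\mathbf 1\{x=y\notin E\}$ with $|E|\le b$. There are at most $M=n^b$ of them, so $H=1+b\log n$.

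A symbol observed $j$ times contributes $j^2/(4n)$ to $\hat L(g_E)$ if it is outside $E$, and $j/n$ if it is in $E$.

Let $s=\lfloor\log n/(4\log\log n)\rfloor$. For large $n$, a given symbol appears exactly $s$ times with probability

$$\binom ns K^{-s}(1-1/K)^{n-s}\ge e^{-2}s^{-s}\ge e^{-2}n^{-1/4}.$$

So the number of symbols appearing at least $s$ times has mean at least $cn^{3/4}$. Changing one observation changes this number by at most one, so its variance is at most $n$ by the Efron–Stein inequality. With probability tending to one, there are at least $b$ such symbols.

Put $b$ of them in $E$. Once $s\ge8$, we get $\hat L(g^*)-\hat L(g_E)\ge bs^2/(8n)$. By (7), $\hat L(g^*)-L^*=O_P(n^{-1/2})$, which is negligible in comparison. Hence, with probability tending to one,

$$\hat J-J\ge\frac{\kappa bs^2}{16n}\ge c\,\kappa\,\frac HN\cdot\frac{\log n}{(\log\log n)^2}.\qquad ∎$$
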